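# Recovering clusters of log-transformed infection curves from a greedy Hamiltonian path: a short moment proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen and Dong (2021) cluster regional COVID-19 curves by building a greedy Hamiltonian path and deleting its long edges. Their main theorem says that, under a fourth moment condition and a separation condition, the very strict purity score equals 1 with probability tending to 1. We give a short, self-contained proof under the same assumptions. It uses a single event, controlled by two elementary moment formulas, and it gives an explicit finite-sample bound. It also closes a gap: the original proof passes through a sum over pairs of regions that can diverge under the stated assumptions.

## 1 Introduction

Regions with similar epidemic histories have similar curves of log-transformed infection counts, and pooling them reduces noise. The clustering-segmented autoregressive sigmoid (CSAS) model of Shi, Chen and Dong (2021) therefore begins by dividing $K$ regional series of length $T$ into an unknown number of clusters. Their Theorem 1 justifies this step, and it allows $K$ to grow with $T$.

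The clusters are read from a path built by the heuristic Kruskal algorithm (HKA). Biswas, Mukhopadhyay and Ghosh (2014) used this path for two-sample testing, and Shi, Wu and Rao (2017) used it for change point detection. Ghoshal, Dawn, Roy and Ghosh (2026) obtain exact recovery of a change point from concentration of distances and a block lemma for the greedy path. Sarkar and Ghosh (2020) prove perfect clustering for other algorithms with a fixed number of observations. Heiny and Kleemann (2023) find the limit law of the largest distance among a growing number of points, but require more than four moments.

The only proof of the CSAS clustering theorem that we know is the original one. It has one chain of probability inequalities for pairs in the same class and another for pairs in different classes, and it then asserts that the HKA finds the classes. The first chain applies Chebyshev's inequality to about $K^2$ pairs but records a factor of $K$. With the count corrected, it covers only $K=o(\sqrt T)$ at a fixed threshold, whereas the theorem claims $K=o(T)$. A better estimate for each pair cannot repair this; see Example 1.

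We work with the lengths and inner products of the noise vectors instead of their distances. The ingredients are classical. Independent high-dimensional noise vectors have nearly equal lengths and are nearly orthogonal (Hall, Marron and Neeman, 2005). Treating the diagonal and off-diagonal entries of their Gram matrix separately is standard in random matrix theory (for example, El Karoui, 2010). The fourth moment calculation is the one in Cantelli's proof of the strong law. We also claim no novelty for the observation about the greedy path; compare Ghoshal et al. (2026, Lemma J.1).

This note contributes (1) a complete proof of the theorem in which one event and one line of Markov's inequality replace both chains; (2) an explicit error bound over the full stated range of $K$; and (3) two examples that explain the role of the growth condition.

## 2 Main results

Let $\boldsymbol Z_j=(Z_{j,1},\ldots,Z_{j,T})$ be the series of region $j$, and let $\delta(j)\in\{1,\ldots,N\}$ be its class. The clustering theorem concerns the model
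$$
\boldsymbol Z_j=\boldsymbol m_{\delta(j)}+\boldsymbol\varepsilon_j,\qquad E(\boldsymbol\varepsilon_j)=\boldsymbol 0,\qquad 1\le j\le K. \tag{1}
$$
The nonempty classes $\mathcal C_i=\{j:\delta(j)=i\}$ form a partition $\mathcal C$. The numbers $K$ and $N$, the classes and the mean curves $\boldsymbol m_i$ may all depend on $T$.

**Remark 1.** Regions in one class share a mean curve. This is the meaning of a class in Shi, Chen and Dong (2021), and it is used at the start of their proof. The sigmoid form of the mean plays no part in either proof.

### 2.1 Clustering

For $\boldsymbol x,\boldsymbol y\in\mathbb R^T$, put
$$
\langle \boldsymbol x,\boldsymbol y\rangle=\frac1T\sum_{t=1}^Tx_ty_t,\qquad \|\boldsymbol x\|^2=\langle \boldsymbol x,\boldsymbol x\rangle .
$$
Give the edge $jk$ of the complete graph on $\{1,\ldots,K\}$ the length $\|\boldsymbol Z_j-\boldsymbol Z_k\|$.

The HKA scans the edges from shortest to longest, with ties broken arbitrarily. It accepts an edge unless doing so would create a cycle or a vertex of degree 3. Once $K-1$ edges are accepted, every other edge would create a cycle, so we may let the scan run through the whole list.

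Given a threshold $\theta$, keep the accepted edges of length at most $\theta$. The connected components of the resulting graph are the clusters $\mathcal A=\{\mathcal A_1,\ldots,\mathcal A_L\}$. Each component is a path, possibly a single vertex, which then counts as its own end. The very strict purity score is
$$
S^*(\mathcal A,\mathcal C)=\frac1K\sum_{\ell=1}^L\max_{1\le i\le N}|\mathcal A_\ell\cap\mathcal C_i|-\frac{|L-N|}{\max(L,N)},
$$
and it equals 1 when $\mathcal A=\mathcal C$. The assumptions are those of Shi, Chen and Dong (2021), with their symbol $\ll$ written as $o(\cdot)$.

**Assumption 1.** The errors $\varepsilon_{j,t}$ are independent and have a common law, with $\sigma^2=E(\varepsilon_{1,1}^2)$ and $\mu_4=E(\varepsilon_{1,1}^4)<\infty$.

**Assumption 2.** There is $\eta=\eta(T)>0$ such that $g=\eta^2-2\sigma^2$ is positive, $K=o(g^2T)$, and $\|\boldsymbol m_i-\boldsymbol m_{i'}\|>2\eta$ whenever $i\ne i'$.

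**Theorem 1.** Under Assumptions 1 and 2, the clusters obtained with $\theta=\eta$ satisfy, for every $T$,
$$
P(\mathcal A\ne\mathcal C)\le\frac{32\mu_4K}{g^2T}.
$$
In particular, $P\{S^*(\mathcal A,\mathcal C)=1\}\to1$ as $T\to\infty$.

**Proof of Theorem 1.** Put $a=g/4$ and $r=\mu_4K/(a^2T)$. Let $B$ be the event that
$$
\|\boldsymbol\varepsilon_j\|^2\le\sigma^2+a\ \text{ for all } j,\qquad |\langle\boldsymbol\varepsilon_j,\boldsymbol\varepsilon_k\rangle|\le a\ \text{ for all } j<k.
$$
By independence and $\sigma^4\le\mu_4$, we have for $j\neq k$
$$
E\big(\|\boldsymbol\varepsilon_j\|^2-\sigma^2\big)^2\le\frac{\mu_4}{T},\qquad
E\langle\boldsymbol\varepsilon_j,\boldsymbol\varepsilon_k\rangle^4=\frac{T\mu_4^2+3T(T-1)\sigma^8}{T^4}\le\frac{3\mu_4^2}{T^2}.
$$
The equality holds because a term in the expansion of $(\sum_t\varepsilon_{j,t}\varepsilon_{k,t})^4$ has mean zero unless its four time indices are all equal or form two pairs. Markov's inequality gives
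$$
P(B^c)\le K\,\frac{\mu_4}{Ta^2}+\frac{K^2}{2}\,\frac{3\mu_4^2}{T^2a^4}=r+\frac32r^2 .
$$
Hence $P(B^c)\le 2r=32\mu_4K/(g^2T)$, this bound being trivial when $r>1/2$. It remains to show that $\mathcal A=\mathcal C$ on $B$.

On $B$, for all $j\ne k$,
$$
\|\boldsymbol\varepsilon_j-\boldsymbol\varepsilon_k\|^2\le2(\sigma^2+a)+2a=\eta^2. \tag{2}
$$
By (1) and the triangle inequality, an edge within a class has length at most $\eta$, and an edge between classes has length greater than $2\eta-\eta=\eta$. Thus every cluster lies in one class.

Suppose that two clusters lie in the same class. Let $u$ be an end of one and $v$ an end of the other. The edge $uv$ has length at most $\eta$, so every edge accepted before its turn is an edge of some cluster. At its turn, therefore, $u$ and $v$ had degree at most 1 and were not connected. So $uv$ was accepted and kept, which contradicts the choice of $u$ and $v$ in different clusters. Hence $\mathcal A=\mathcal C$. $\square$

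### 2.2 Dependent errors

Outside their theorem, Shi, Chen and Dong (2021) mention a condition for errors that have a common law but are dependent:
$$
V:=\max_{j\ne k}E\Big[\sum_{t=1}^T\big\{(\varepsilon_{j,t}-\varepsilon_{k,t})^2-2\sigma^2\big\}\Big]^2=o(T\eta^2/K).
$$
For completeness, we check that this condition and Assumption 2 also give $P(\mathcal A=\mathcal C)\to1$. The argument after (2) is deterministic, so it suffices to show that $p=P(\max_{j\ne k}\|\boldsymbol\varepsilon_j-\boldsymbol\varepsilon_k\|>\eta)$ tends to 0. Put $\rho=KV/(T\eta^2)$, so that $\rho\to0$.

If $\eta^2\le16\sigma^2$, Markov's inequality for each pair gives
$$
p\le\frac{K^2V}{T^2g^2}\le16\sigma^2\rho\,\frac{K}{g^2T}.
$$
If $\eta^2>16\sigma^2$, then $\eta^2/4-2\sigma^2>\eta^2/8$. A noise distance above $\eta$ forces $\|\boldsymbol\varepsilon_j-\boldsymbol\varepsilon_1\|>\eta/2$ for some $j$, so
$$
p\le\frac{64KV}{T^2\eta^4}=\frac{64\rho}{T\eta^2}.
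$$
Both bounds tend to 0, the second because $T\eta^2\ge(g^2T)^{1/2}\to\infty$.

## 3 Examples

Neither example is needed for the proof. In both we take $N=1$, so the separation condition is vacuous.

**Example 1 (the sum over pairs can diverge).** Let the errors be independent and symmetric, with $P(|\varepsilon_{1,1}|>x)=x^{-5}$ for $x\ge1$. Then $\sigma^2=5/3$ and $\mu_4=5$. Take $\eta=2$ and $K=\lfloor T^{9/10}\rfloor$, so that Assumptions 1 and 2 hold.

We have $\|\boldsymbol\varepsilon_j-\boldsymbol\varepsilon_k\|>2$ as soon as $\varepsilon_{j,t}>2\sqrt T$ and $\varepsilon_{k,t}<0$ for some $t$. Hence
$$
\sum_{j\ne k}P\big(\|\boldsymbol\varepsilon_j-\boldsymbol\varepsilon_k\|>\eta\big)\ge K(K-1)\Big\{1-\Big(1-\frac{T^{-5/2}}{128}\Big)^T\Big\}\sim\frac{T^{3/10}}{128}\to\infty .
$$
The first display of the original proof bounds this sum by a constant times $K/(g^2T)$, which tends to 0. That step is therefore false, although Theorem 1 shows that the failure probability is $O(T^{-1/10})$.

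**Example 2 (the condition $K=o(g^2T)$ cannot be relaxed to $K=O(g^2T)$).** Take $K=2$, independent standard normal errors and $\eta^2=2+T^{-1/2}$, so that $K=2g^2T$. The variables $(\varepsilon_{1,t}-\varepsilon_{2,t})^2$ have mean 2 and variance 8. By the central limit theorem, the only edge is deleted with probability tending to $1-\Phi(8^{-1/2})>0$, where $\Phi$ is the standard normal distribution function. On that event $S^*(\mathcal A,\mathcal C)=1/2$.

## 4 Discussion and Conclusions

The clustering theorem of Shi, Chen and Dong (2021) holds as stated, with a failure probability of the order $K/(g^2T)$ that they intended. A union bound over distances misses this order because one unusually long noise vector spoils $K-1$ distances and is counted each time. The event $B$ tests each length only once. The inner products do have to be tested for every pair, but they are linear in each error, so four moments of the errors give them a tail bound of order $(g^2T)^{-2}$. This is exactly what $K^2$ pairs require.

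Like the original theorem, the result concerns the threshold $\theta=\eta(T)$. It makes no claim about the data-driven thresholds used in practice.
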